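# Gradient penalty schemes with unbounded extrapolation: weak convergence and accelerated rates for constrained convex optimization in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rapid gradient penalty algorithm (**RGPA**) of Artsawang and Ungchittrakool minimizes a smooth convex function $f$ over the minimizers of a smooth convex function $g$. Their convergence theorem needs extrapolation parameters that tend to zero. We prove weak convergence of the whole sequence, and convergence of the objective values, for extrapolation parameters that may be unbounded. We assume an Attouch–Czarnecki summability condition, growth conditions on the parameters, and a recursive block structure in which the step size and the penalty are frozen on each block. The original theorem is a special case.

For two explicit rules, each under its own summability condition, we obtain $g(x_n)-\min g=o(n^{-r})$. The first rule gives $r=1.271\ldots$ along $n=2^k-1$. The second tests one function value per iteration and gives $r=1.153\ldots$ at every iterate. The best exponent we know of for this recursion was $1$, and bounded prescribed extrapolation cannot exceed it.

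**Keywords:** gradient penalty algorithm, bilevel optimization, Fenchel conjugate, silver step sizes, last-iterate rate

*Mathematics Subject Classification.* 65K05, 65K10, 90C25.

## 1. Introduction

Let $f,g$ be convex differentiable functions on a real Hilbert space $\mathcal H$, whose gradients are Lipschitz continuous with constants $L_f\ge0$ and $L_g>0$. We study the problem

$$\min_{x\in\mathcal C}f(x),\qquad \mathcal C:=\arg\min g. \tag{1.1}$$

Its solution set $\mathcal S$ is assumed nonempty, its optimal value is denoted by $f_{\rm opt}$, and we normalize $\min g=0$.

In 2010, Attouch and Czarnecki [3] treated (1.1) by a multiscale gradient flow and introduced a summability condition on the conjugate of $g$. In 2012, Peypouquet [12] proved weak convergence of the *diagonal gradient scheme* (**DGS**) under the discrete form of that condition. An inertial variant is due to Boţ, Csetnek and Nimana [6]. In 2021, Artsawang and Ungchittrakool [2] proposed

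$$(\mathbf{RGPA})\qquad\begin{cases}x_1\in\mathcal H;\\ y_n=x_n-\lambda_n\nabla f(x_n)-\lambda_n\beta_n\nabla g(x_n);\\ x_{n+1}=y_n+\alpha_n(y_n-x_n),\qquad n\ge1,\end{cases}$$

which is (**DGS**) when $\alpha_n=0$. Their main theorem gives weak convergence to a solution and $f(x_n)\to f_{\rm opt}$. It requires $\alpha_n\in(0,1)$ and $\sum\alpha_n^2<+\infty$, and the advantage over (**DGS**) is observed only numerically.

More recently, Latafat et al. [10] studied backtracking for such schemes in finite dimensions. Boţ, Chenchene, Csetnek and Hulett [5] proved weak convergence with $g(x_n)=o(1/n)$ for the proximal-gradient form of (**DGS**), under an Attouch–Czarnecki or Hölderian growth condition. For quadratic growth of $g$, their parameters can be chosen so that $|f(x_n)-f_{\rm opt}|=o(n^{-s})$ for any given $s<1/2$. These are the best rates we know for the recursion above. Schemes with Nesterov momentum, which also use the previous iterate, reach $g(x_n)=o(n^{-2})$ [5] (see also [11]). We do not improve on those different schemes.

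For unconstrained minimization, Altschuler and Parrilo [1] showed that gradient descent with the long "silver" steps has rate $O(n^{-1.271\ldots})$ along $n=2^k-1$. Rules for composing such schedules were given in [7, 14]. Kornowski and Shamir [9] asked for acceleration at every iterate, and Zhang, Lee, Du and Chen [15] obtained the exponent $1.119\ldots$ with prescribed steps.

In this paper we bring long steps to problem (1.1).

- Theorem 3.5 extends the main theorem of [2] to unbounded $\{\alpha_n\}$, under the block hypotheses of Assumption B below. The order of growth that it allows for $\alpha_n$, relative to the accumulated steps, is the largest possible for prescribed parameters (Proposition 4.5).
- Theorem 4.3 gives, under the summability condition (4.5), the exponent $1.271\ldots$ along $n=2^k-1$ for one rule and the exponent $1.153\ldots$ at every iterate for another. For quadratic growth of $g$, the second rule gives $|f(x_n)-f_{\rm opt}|=o(n^{-s})$ for any given $s<0.576$.
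- Already for $f=0$, the exponent $1.153\ldots$ exceeds that of [15] (Corollary 4.4). The price is one function-value test per iteration, so these steps are not prescribed in advance.

We write $g^*(p)=\sup_x\{\langle p,x\rangle-g(x)\}$ for the Fenchel conjugate, $\sigma_{\mathcal C}(p)=\sup_{x\in\mathcal C}\langle p,x\rangle$ for the support function, and $N_{\mathcal C}$ for the normal cone. We also put $L_n:=L_f+\beta_nL_g$. Three standard facts will be used; see [4].

**(F1)** If $\psi$ is convex and $\nabla\psi$ is $\theta$-Lipschitz, then for all $u,z$,
$$\psi(z)\ge\psi(u)+\langle\nabla\psi(u),z-u\rangle+\tfrac1{2\theta}\|\nabla\psi(z)-\nabla\psi(u)\|^2 .$$

**(F2)** Suppose that $\{a_k\}$ is bounded below, $b_k,\varepsilon_k\ge0$, $\sum\varepsilon_k<+\infty$ and $a_{k+1}+b_k\le a_k+\varepsilon_k$. Then $\{a_k\}$ converges and $\sum b_k<+\infty$.

**(F3)** (Opial) If $\lim\|X_k-z\|$ exists for each $z\in\mathcal S$ and all weak cluster points of $\{X_k\}$ lie in $\mathcal S$, then $\{X_k\}$ converges weakly to a point of $\mathcal S$.

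## 2. The Hypotheses

A *word* is a finite, possibly empty, list $w=(\alpha_0,\dots,\alpha_{N-1})$ of nonnegative numbers. Its *weight* is $1+\sum_i(1+\alpha_i)$.

**Definition 2.1.** The *admissible* words are generated by two rules. The empty word is admissible. If $w,w'$ are admissible with weights $a,b$, and $\alpha\ge0$ satisfies
$$\alpha(a+b+\alpha)\le ab, \tag{2.1}$$
then $(w,\alpha,w')$ is admissible. Its weight is $a+b+\alpha$.

With equality, (2.1) is the composition rule of [7, 14]. Condition (2.1) forces $\alpha<\min\{a,b\}$ and is equivalent to $(a-\alpha)(b-\alpha)\ge2\alpha^2$. It persists when $b$ increases, and it always holds for $\alpha=0$. A one-letter word $(\alpha)$ is admissible exactly when $\alpha\le\sqrt2-1$.

For $x^*\in\mathcal S$ put $p^*:=-\nabla f(x^*)$. Since $p^*\in N_{\mathcal C}(x^*)$, for $\varepsilon\ge0$ we have
$$\gamma_{x^*}(\varepsilon):=g^*(2\varepsilon p^*)-\sigma_{\mathcal C}(2\varepsilon p^*)=\sup_x\{2\varepsilon\langle p^*,x-x^*\rangle-g(x)\}. \tag{2.2}$$
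This function is convex, nonnegative and zero at $0$. Hence it is nondecreasing.

Split the iterations into *blocks* $n_k\le n<n_{k+1}$, where $1=n_1<n_2<\cdots$. We require $\lambda_n=\hat\lambda_k>0$ and $\beta_n=\hat\beta_k>0$ on block $k$, and write
$$H_k:=\sum_{n_k\le n<n_{k+1}}(1+\alpha_n),\qquad s_k:=\hat\lambda_kH_k,\qquad X_k:=x_{n_k},\qquad \Omega_k:=f+\hat\beta_kg .$$
The parameters and the blocks may be chosen during the run.

**Assumption B**

(I) The $\alpha_n$ of each block form an admissible word, and there is $\theta\in(0,1)$ with $\lambda_nL_n\le\theta$ for all $n$.

(II) There is $K>0$ such that, for all $k$,
$$\hat\beta_{k+1}-\hat\beta_k\le KH_k,\qquad H_{k+1}\le KH_k,\qquad s_{k+1}\le K(1+s_k).$$

(III) $\sum_ks_k=+\infty$ and $\inf_k\hat\lambda_k\hat\beta_k>0$.

(IV) $\sum_ks_k\hat\beta_k\,\gamma_{x^*}(1/\hat\beta_k)<+\infty$ for each $x^*\in\mathcal S$.

**Remark 2.2.** Assumption A of [2] implies the following, for some $K>0$:

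- $\lambda_n(L_n+2K)\le1$ and $\beta_{n+1}-\beta_n\le K\lambda_{n+1}\beta_{n+1}$;
- $\alpha_n\to0$, $\sum\lambda_n=+\infty$ and $\liminf\lambda_n\beta_n>0$;
- $\sum\lambda_n\beta_n[g^*(p/\beta_n)-\sigma_{\mathcal C}(p/\beta_n)]<+\infty$ for every $p$ in the range of $N_{\mathcal C}$.

Replace $\lambda_n$ by $\frac45\lambda_n$ and $1+\alpha_n$ by $\frac54(1+\alpha_n)$. This leaves $\{x_n\}$ unchanged, and the new extrapolation parameters tend to $\frac14<\sqrt2-1$. After discarding finitely many iterations, (I) holds with blocks of length one and $\theta=\frac45$.

Condition (II) holds because $1\le H_k\le\sqrt2$, the sequence $\{s_k\}$ is bounded, and $\beta_{n+1}-\beta_n\le K/L_g$. Conditions (III) and (IV) are immediate. So Theorem 3.5 contains the main theorem of [2]. The hypothesis of [2] that $f$ is bounded below is not needed.

**Remark 2.3.** Let $\rho:=1+\sqrt2$. The *silver words* of [1] are $w_0:=\emptyset$ and $w_{j+1}:=(w_j,\rho^{j-1},w_j)$. Since $\rho^2=2\rho+1$, induction shows that $w_j$ is admissible with weight $\rho^j$. Its letters are $\rho^{\nu(l)-1}$ for $1\le l<2^j$, where $2^{\nu(l)}$ is the largest power of two dividing $l$.

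## 3. Convergence analysis for convexity

We first study a single block. Let $\psi$ be convex with $\theta$-Lipschitz gradient, where $\theta\in(0,1)$. On block $k$ we shall take $\psi=\hat\lambda_k\Omega_k$. Define
$$\varphi(z):=\sup_u\Big\{\psi(u)+\langle\nabla\psi(u),z-u\rangle+\tfrac12\|\nabla\psi(u)\|^2\Big\}.$$
For a word $(\alpha_0,\dots,\alpha_{N-1})$ and a point $u_0$, put
$$d_i:=\nabla\psi(u_i),\qquad v_i:=u_i-d_i,\qquad u_{i+1}:=v_i-\alpha_id_i,\qquad \varphi_i:=\varphi(v_i).$$
This is (**RGPA**) with frozen $\lambda$ and $\beta$. The function $\varphi$ lets us read it as a relaxed proximal point method; compare [13].

**Lemma 3.1.** *The function $\varphi$ is convex and finite. For all $u,z\in\mathcal H$ and $\alpha\ge0$,*
$$\psi(u)-\tfrac12\|u-z\|^2\le\varphi(z)\le\psi(z)+\frac{\|\nabla\psi(z)\|^2}{2(1-\theta)}, \tag{3.1}$$
$$\varphi_i=\psi(u_i)-\tfrac12\|d_i\|^2,\qquad \varphi(z)\ge\varphi_i+\langle d_i,z-v_i\rangle, \tag{3.2}$$
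$$\|v_i-\alpha d_i-z\|^2+2(1+\alpha)(\varphi_i-\varphi(z))+(1-\alpha^2)\|d_i\|^2\le\|u_i-z\|^2. \tag{3.3}$$

*Proof.* As a supremum of affine functions, $\varphi$ is convex. Write $d=\nabla\psi(u)$. The first inequality in (3.1) follows from $\langle d,z-u\rangle+\frac12\|d\|^2\ge-\frac12\|z-u\|^2$. The second follows from (F1) and
$$\|d\|^2\le\frac{\|d-\nabla\psi(z)\|^2}{\theta}+\frac{\|\nabla\psi(z)\|^2}{1-\theta}.$$

At $z=v_i$, the affine function indexed by $u$ equals
$$\psi(u)+\langle d,u_i-u\rangle+\tfrac12\|d-d_i\|^2-\tfrac12\|d_i\|^2 .$$
By (F1) this is at most $\psi(u_i)-\frac12\|d_i\|^2$, with equality for $u=u_i$. This proves (3.2).

Finally, $u_i=v_i+d_i$ gives
$$\|u_i-z\|^2-\|v_i-\alpha d_i-z\|^2=2(1+\alpha)\langle d_i,v_i-z\rangle+(1-\alpha^2)\|d_i\|^2,$$
and (3.3) follows from (3.2). □

**Lemma 3.2.** *Let $0\le m<N$ and $\alpha:=\alpha_m$. Let $b>\alpha$ be the weight of $(\alpha_{m+1},\dots,\alpha_{N-1})$, and suppose that, for all $z$,*
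$$\|u_N-z\|^2+2(b-1)(\varphi_N-\varphi(z))+(b^2-1)\|d_N\|^2\le\|u_{m+1}-z\|^2. \tag{3.4}$$
*Put $U:=\|d_m\|$, $V:=\|d_N\|$, $e:=v_m-v_N$ and $\Delta:=\varphi_m-\varphi_N$. Then:*

(i) $\|e\|^2+b^2V^2\le2b\Delta+\alpha^2U^2$;

(ii) $V\le U$;

(iii) $\varphi_m+tU^2\ge\varphi_N+(t+b+\alpha)V^2$ *whenever* $t\ge\alpha^2/(b-\alpha)$;

(iv) *if* $b\ge2\alpha>0$, *then* $|\Delta-(b+\alpha)U^2|\le b^2(U^2-V^2)/\alpha$.

*Proof.* By (3.2), $\langle d_N,e\rangle\le\Delta\le\langle d_m,e\rangle$. Taking $z=v_m$ in (3.4) and using $u_N-v_m=d_N-e$ gives (i). Taking $z=v_N$ gives
$$b^2V^2\le\|e-\alpha d_m\|^2\le\|e\|^2-2\alpha\Delta+\alpha^2U^2 .$$
Adding this to (i), we obtain
$$(b-\alpha)\Delta\ge b^2V^2-\alpha^2U^2. \tag{3.5}$$
If $\Delta\ge0$, then $\Delta^2\le U^2\|e\|^2$, and (i) yields
$$(\Delta-bU^2)^2\le\alpha^2U^4+b^2U^2(U^2-V^2). \tag{3.6}$$

Suppose that $V>U$. Then (3.5) gives $\Delta>(b+\alpha)U^2$, which contradicts (3.6). This proves (ii).

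By (3.5),
$$\Delta+tU^2\ge\frac{b^2V^2}{b-\alpha}+\Big(t-\frac{\alpha^2}{b-\alpha}\Big)U^2,$$
and (iii) follows from (ii).

For (iv), put $\delta:=U^2-V^2$. Inequality (3.5) gives $\Delta-(b+\alpha)U^2\ge-b^2\delta/(b-\alpha)\ge-b^2\delta/\alpha$. The right side of (3.6) is at most $(\alpha U^2+b^2\delta/(2\alpha))^2$. Hence $\Delta-(b+\alpha)U^2\le b^2\delta/(2\alpha)$ when $\Delta\ge0$, and this bound is trivial when $\Delta<0$. □

For $i=N$, $z$ a minimizer of $\psi$, and words built with equality in (2.1), inequality (3.7) below is known from [1, 7, 14]. We need it for every intermediate iterate and every $z$, because points of $\mathcal S$ need not minimize $\Omega_k$.

**Lemma 3.3.** *Let $(\alpha_0,\dots,\alpha_{N-1})$ be admissible with weight $c$, and put $T_i:=\sum_{l<i}(1+\alpha_l)$. Then, for $0\le i\le N$ and all $z$,*
$$\|u_i-z\|^2+2T_i(\varphi_N-\varphi(z))+T_i(2c-T_i)\|d_N\|^2\le\|u_0-z\|^2. \tag{3.7}$$
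*Moreover,*
$$\|d_N\|\le\|d_0\|,\qquad \psi(u_N)+(c-1)\|d_N\|^2\le\psi(u_0), \tag{3.8}$$
*and for every $\alpha\ge0$ and all $z$,*
$$\|v_N-\alpha d_N-z\|^2+2(c+\alpha)\Big(\varphi_N+\frac{c-\alpha}2\|d_N\|^2-\varphi(z)\Big)\le\|u_0-z\|^2. \tag{3.9}$$

*Proof.* Inequality (3.9) is the sum of (3.7) and (3.3), both with $i=N$. We prove (3.7) and (3.8) by induction on the length. They are trivial for the empty word.

Let the word be $(w,\alpha,w')$ as in Definition 2.1, with $\alpha=\alpha_m$ and $c=a+b+\alpha$. The induction hypothesis for $w'$ gives (3.4), so Lemma 3.2 applies. By (2.1), its part (iii) holds for every $t\ge(a-\alpha)/2$.

*Case $i\le m$.* The hypothesis for $w$ reads
$$\|u_i-z\|^2+2T_i\big(\varphi_m+(a-T_i/2)U^2-\varphi(z)\big)\le\|u_0-z\|^2 .$$
Applying (iii) with $t=a-T_i/2\ge a/2$ gives (3.7).

*Case $i=m+1$.* Here $T_i=a+\alpha$. Apply (3.9) to $w$, and then (iii) with $t=(a-\alpha)/2$. Since $t+b+\alpha=c-T_i/2$, we get (3.7). The coefficient of $V^2$ in it is $c^2-b^2$.

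*Case $i>m+1$.* Put $T':=T_i-T_{m+1}$. Add the previous case to (3.7) for $w'$. The coefficient of $V^2$ becomes
$$(c^2-b^2)+\big(b^2-(b-T')^2\big)=T_i(2c-T_i),$$
as required.

Finally, $V\le U\le\|d_0\|$. By (3.8) for $w$ and (iii) with $t=a-\frac12\ge\frac a2$,
$$\psi(u_0)\ge\varphi_m+(a-\tfrac12)U^2\ge\varphi_N+(c-\tfrac12)V^2=\psi(u_N)+(c-1)V^2.\qquad\square$$

We now let the penalty vary. Fix $x^*\in\mathcal S$ and set
$$\Gamma_k:=\hat\beta_k\gamma_{x^*}(1/\hat\beta_k),\qquad E_k(x):=\Omega_k(x)-f_{\rm opt}+\Gamma_k .$$
Convexity gives $f(x)-f_{\rm opt}\ge-\langle p^*,x-x^*\rangle$. By (2.2), it follows that $2(f(x)-f_{\rm opt})+\hat\beta_kg(x)+\Gamma_k\ge0$. Consequently, for all $x,x'\in\mathcal H$,
$$|f(x)-f_{\rm opt}|\le E_k(x),\qquad \hat\beta_kg(x)\le2E_k(x),\qquad \Omega_k(x)-\Omega_k(x')\le E_k(x). \tag{3.10}$$

**Lemma 3.4.** *Under Assumption B, for each $x^*\in\mathcal S$:*

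(i) $\lim_k\|X_k-x^*\|$ *exists*, $\sum_ks_k|f(X_{k+1})-f_{\rm opt}|<+\infty$ *and* $\sum_kH_kg(X_{k+1})<+\infty$;

(ii) $\{X_k\}$ *converges weakly to a point of* $\mathcal S$, *and* $f(X_k)\to f_{\rm opt}$;

(iii) $s_kE_k(X_k)\to0$;

(iv) $\|x_n-X_k\|^2\le8s_kE_k(X_k)$ *for* $n_k\le n\le n_{k+1}$.

*Proof.* We use Lemma 3.3 with $\psi=\hat\lambda_k\Omega_k$, $u_0=X_k$, $u_N=X_{k+1}$ and $c=H_k+1$.

(i). Since $g(x)\le\frac{L_g}2\|x-x^*\|^2$, formula (2.2) gives
$$\Gamma_k\ge\frac{2\|p^*\|^2}{\hat\beta_kL_g}\ge2\hat\lambda_k\|p^*\|^2 .$$
We have $\nabla\psi(x^*)=-\hat\lambda_kp^*$, so (3.1) yields $\varphi(x^*)\le\hat\lambda_k\big(f_{\rm opt}+\frac{\Gamma_k}{4(1-\theta)}\big)$. Also,
$$2H_k\varphi_N+H_k(H_k+2)\|d_N\|^2\ge2H_k\psi(u_N).$$
Thus (3.7) with $i=N$ and $z=x^*$ implies
$$\|X_{k+1}-x^*\|^2+2s_kE_k(X_{k+1})\le\|X_k-x^*\|^2+\Big(2+\frac1{2(1-\theta)}\Big)s_k\Gamma_k. \tag{3.11}$$
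By (IV) and (F2), the distances converge and $\sum s_kE_k(X_{k+1})<+\infty$. The two series in (i) are then finite by (3.10) and (III).

(ii). Put $a_k:=\Omega_k(X_{k+1})-f_{\rm opt}$. This sequence is bounded below because $\{X_k\}$ is bounded. By (3.8) and (II),
$$a_{k+1}\le\Omega_{k+1}(X_{k+1})-f_{\rm opt}\le a_k+KH_kg(X_{k+1}),$$
so $\{a_k\}$ converges by (F2). Its limit is $0$, since $|a_k|\le3E_k(X_{k+1})$ and $\sum s_k=+\infty$.

Hence $\limsup f(X_k)\le f_{\rm opt}$, while $g(X_k)\to0$ by (i). By weak lower semicontinuity, all weak cluster points lie in $\mathcal S$. Now (F3) gives weak convergence, and weak lower semicontinuity of $f$ gives $\liminf f(X_k)\ge f_{\rm opt}$.

(iii). By (II) and $\hat\lambda_{k+1}\hat\beta_{k+1}\le1/L_g$,
$$s_{k+1}E_{k+1}(X_{k+1})\le K(1+s_k)|f(X_{k+1})-f_{\rm opt}|+\frac K{L_g}H_kg(X_{k+1})+s_{k+1}\Gamma_{k+1}.$$
Each term tends to $0$ by (i), (ii) and (IV).

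(iv). Let $i\ge1$, so that $1\le T_i\le H_k$. Taking $z=v_0$ in (3.7) and using (3.2) and (3.10), we get
$$\|u_i-v_0\|^2\le2T_i(\psi(u_0)-\psi(u_N))\le2s_kE_k(X_k).$$
By (3.1) and (3.2), also
$$\|u_0-v_0\|^2\le2(\psi(u_0)-\psi(v_0))\le2s_kE_k(X_k).$$
The triangle inequality gives the claim. □

**Theorem 3.5.** *Let $\{x_n\}$ be generated by* (**RGPA**) *under Assumption B. Then $\{x_n\}$ converges weakly to a point of $\mathcal S$, $f(x_n)\to f_{\rm opt}$, and $g(x_n)\to0$.*

*Proof.* By Lemma 3.4 (iii) and (iv),
$$\max_{n_k\le n\le n_{k+1}}\|x_n-X_k\|\to0 .$$
The three conclusions hold along $\{X_k\}$ by Lemma 3.4 (i) and (ii). They pass to the whole sequence because $f$ and $g$ are Lipschitz continuous on bounded sets. □

## 4. Rates of convergence and comparison with (DGS)

We describe two rules for $\{\alpha_n\}$. Each comes with two numbers $\kappa,\mu$ and the exponent $r:=\log\mu/\log\kappa$.

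| Rule | $\kappa$ | $\mu$ | $r$ |
|---|---|---|---|
| S (silver) | $2$ | $\rho$ | $1.2715\ldots$ |
| G (guarded) | $\sqrt2\,\rho$ | $\rho^2/\sqrt2$ | $1.1532\ldots$ |

For both rules we fix $\theta\in(0,1)$ and $q\in(0,r]$, and take
$$\hat\beta_k:=\kappa^{qk},\qquad\hat\lambda_k:=\frac{\theta}{L_f+\hat\beta_kL_g}. \tag{4.1}$$
An iteration with $\alpha_n=0$ is called a *plain step*.

**Rule S.** Block $k$ uses the word $(w_k,0)$. Thus $n_k=2^k-1$ and $H_k=\rho^k$.

**Rule G.** Block $k$ consists of *stages* $j=1,\dots,k$. If stage $j$ begins at the point $z_j$, its *ceiling* is
$$M_j:=\Omega_k(z_j)+\mu^j\hat\lambda_k\|\nabla\Omega_k(z_j)\|^2 .$$
The stage repeats the following *round* until $\lceil(\rho/\sqrt2)^j\rceil$ rounds have succeeded.

1. For $l=1,\dots,2^j-1$, form at the current iteration $n$ the trial point $\tilde x:=y_n+\rho^{\nu(l)-1}(y_n-x_n)$. If $\Omega_k(\tilde x)\le M_j$, accept it as $x_{n+1}$.
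2. If all trials are accepted, make one plain step. The round has *succeeded*.
3. If trial $l$ is rejected, stop the trials and let $i$ be the integer with $2^i<l\le2^{i+1}$. Make $\lceil\rho^i\rceil+1$ plain steps from $x_n$. The round has *failed*.

A step with $\alpha_n\le1$ does not increase $\Omega_k$. Hence all iterates of a stage respect its ceiling, and trial $l=1$ is never rejected. No gradient evaluation is wasted, since a rejected trial is replaced by $y_n$.

Repeating silver words to control all iterates is the idea of [15], and the ceiling is in the spirit of nonmonotone line searches [8]. The additional ingredient is the next lemma. It shows that a high trial value forces a drop in the gradient norm along the steps actually taken.

**Lemma 4.1.** *Consider a failed round of stage $j$, with first point $u_0$, last point $u_{\rm end}$ and rejected trial $\tilde x$. Let $\psi=\hat\lambda_k\Omega_k$. The word of the round is an admissible word followed by $0$, its sum of the numbers $1+\alpha_n$ is at most $2\rho^j$, and*
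$$\psi(\tilde x)\le\psi(u_0)+13\rho^{2j}\big(\|\nabla\psi(u_0)\|^2-\|\nabla\psi(u_{\rm end})\|^2\big). \tag{4.2}$$

*Proof.* Let $l,i$ be as in the rule, so that $i\le j-1$. Put $Z:=\lceil\rho^i\rceil$ and $\alpha:=\rho^{i-1}$. The word of the round is $(w_i,\alpha,R,0)$, where $R$ is an initial segment of $w_i$ followed by $Z$ zeros.

*Step 1: admissibility.* We claim that for $h\le i$, every initial segment of $w_h$ followed by $Z$ zeros is admissible. This is clear for $h=0$. For $h\ge1$, the segment is either an initial segment $w'$ of $w_{h-1}$, or it has the form $(w_{h-1},\rho^{h-2},w')$ with such a $w'$. By induction, $w'$ followed by $Z$ zeros is admissible. Its weight exceeds $\rho^{h-1}$, so (2.1) holds in the second case. This proves the claim.

Thus $R$ is admissible, and its weight $b$ satisfies
$$2\alpha<\rho^i<b\le\rho^i+Z\le3\rho^i. \tag{4.3}$$
Hence $(w_i,\alpha,R)$ is admissible. Its weight is at most $(4+\rho^{-1})\rho^i\le2\rho^j$, and this weight equals the sum in the statement.

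Put $m:=2^i-1$ and $N:=l-1+Z$. Then $w_i$ leads from $u_0$ to $u_m$, the word $R$ leads from $u_{m+1}$ to $u_N$, and $u_{\rm end}=u_{N+1}$. We use the notation $U,V,e,\Delta$ of Lemma 3.2 for these $m$ and $N$.

*Step 2: an inequality for the rejected point.* Write $\tilde x=v_{l-1}-\tilde\alpha d_{l-1}$ with $\tilde\alpha=\rho^{\nu(l)-1}$. Put $h:=\min\{\nu(l),i\}$ and $a:=\rho^h$. Since $\nu(l)\le i+1$, we have $\tilde\alpha\le a\le Z$.

Let $l':=l-2^h$, so that $l'\ge m+1$. The letters leading from $u_{l'}$ to $u_{l-1}$ form the word $w_h$. The sum of the numbers $1+\alpha_n$ between $u_{m+1}$ and $u_{l'}$ is therefore $b-a-Z$. By (3.7) for $R$,
$$\|u_{l'}-z\|^2+2(b-a-Z)(\varphi_N-\varphi(z))+\big(b^2-(a+Z)^2\big)V^2\le\|u_{m+1}-z\|^2 .$$
By (3.9) for $w_h$, with $t:=(a-\tilde\alpha)/2\ge0$,
$$\|\tilde x-z\|^2+2(a+\tilde\alpha)\big(\varphi_{l-1}+t\|d_{l-1}\|^2-\varphi(z)\big)\le\|u_{l'}-z\|^2 .$$

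The letter actually used at $u_{l-1}$ is $0$, and the next $Z-1$ zeros form an admissible word of weight $Z$. So Lemma 3.2 (iii) gives
$$\varphi_{l-1}+t\|d_{l-1}\|^2\ge\varphi_N+(t+Z)V^2 .$$
Note that $2(a+\tilde\alpha)(t+Z)=(a+Z)^2-(Z-\tilde\alpha)^2$. Combining the last three inequalities and setting $T:=b-Z+\tilde\alpha\in[0,b]$, we obtain for all $z$
$$\|\tilde x-z\|^2+2T(\varphi_N-\varphi(z))+T(2b-T)V^2\le\|u_{m+1}-z\|^2. \tag{4.4}$$

*Step 3: choice of $z$.* Let $\tau:=(T+\alpha)/(b+\alpha)\in[0,1]$ and $z:=(1-\tau)v_m+\tau v_N$. Then $u_{m+1}-z=\tau e-\alpha d_m$, and $\varphi(z)\le\varphi_N+(1-\tau)\Delta$ by convexity. Use (4.4), the bound $\langle d_m,e\rangle\ge\Delta$, and Lemma 3.2 (i) to get
$$\|\tilde x-z\|^2\le\tau^2(2b\Delta+\alpha^2U^2-b^2V^2)-2\tau\alpha\Delta+\alpha^2U^2+2T(1-\tau)\Delta-T(2b-T)V^2 .$$

The right side is affine in $\Delta$ and $V^2$. If we replace $\Delta$ by $(b+\alpha)U^2$ and $V^2$ by $U^2$, it becomes
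$$\big[(\tau(b+\alpha)-\alpha)^2+2T(b-T)-T(2b-T)\big]U^2=0 .$$
The coefficient of $\Delta$ is $2[\tau b-\alpha(\tau+(1-\tau)^2)]$, whose absolute value is at most $2b$. The coefficient of $V^2$ has absolute value at most $2b^2$. By Lemma 3.2 (iv) and (4.3),
$$\tfrac12\|\tilde x-z\|^2\le b^2\Big(1+\frac b\alpha\Big)(U^2-V^2)\le9(1+3\rho)\rho^{2i}(U^2-V^2)\le13\rho^{2j}(U^2-V^2).$$

Finally, (3.8) gives $U\le\|d_0\|$, $V\ge\|d_{N+1}\|$, and $\varphi(z)\le\max\{\varphi_m,\varphi_N\}\le\psi(u_0)$. Since $\psi(\tilde x)\le\varphi(z)+\frac12\|\tilde x-z\|^2$ by (3.1), inequality (4.2) follows. □

**Lemma 4.2.** *Under Rule G, every block is a finite admissible word. There is an absolute constant $C$ such that*
$$\kappa^k\le n_{k+1}\le C\kappa^k,\qquad \mu^k\le H_k\le C\mu^k .$$
*Moreover, if $\Gamma_k$ is finite, then $E_k(x_n)\le10E_k(X_k)$ for $n_k\le n\le n_{k+1}$.*

*Proof.* Each round is an admissible word followed by $0$. Hence any finite string of consecutive rounds in a block is admissible. By (3.8), neither $\psi$ nor $\|\nabla\psi\|$ increases from the beginning of one round to the beginning of the next.

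Consider stage $j$, and put $G:=\|\nabla\psi(z_j)\|$. If $G=0$, the iterates do not move and no round fails. Otherwise, each failed round has $\psi(\tilde x)>\psi(z_j)+\mu^jG^2$. By (4.2), it lowers $\|\nabla\psi\|^2$ by more than $\mu^jG^2/(13\rho^{2j})$. The total decrease is at most $G^2$, so the number of failed rounds is at most
$$13\rho^{2j}/\mu^j=13\cdot2^{j/2}.$$

By Lemma 4.1, the failed rounds contribute at most $26\kappa^j$ to $\sum(1+\alpha_n)$, and hence also to the number of iterations. A successful round has $2^j$ iterations and contributes $\rho^j$ to the sum. So stage $j$ has between $\kappa^j$ and $28\kappa^j$ iterations, and its sum lies between $\mu^j$ and $28\mu^j$. Summing geometric series gives the bounds on $n_{k+1}$ and $H_k$.

It remains to bound the ceilings. For $j\ge2$, applying (3.8) to stage $j-1$ and using (3.10) gives
$$\mu^{j-1}\|\nabla\psi(z_j)\|^2\le\psi(X_k)-\psi(z_j)\le\hat\lambda_kE_k(X_k).$$
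For $j=1$, (3.1), (3.2) and (3.10) give $\|\nabla\psi(z_1)\|^2\le2\hat\lambda_kE_k(X_k)$. In both cases $M_j\le\Omega_k(X_k)+2\mu E_k(X_k)$. Since $1+2\mu<10$, the last assertion follows. □

Under either rule, $\beta_n$ is of order $n^q$.

**Theorem 4.3.** *Run* (**RGPA**) *with Rule S or Rule G and the parameters* (4.1), *where $0<q\le r$. Suppose that for each $x^*\in\mathcal S$, with $p^*=-\nabla f(x^*)$,*
$$\sum_{n\ge1}n^{r-1}\Big[g^*\Big(\frac{2p^*}{n^q}\Big)-\sigma_{\mathcal C}\Big(\frac{2p^*}{n^q}\Big)\Big]<+\infty. \tag{4.5}$$
*Then the whole sequence $\{x_n\}$ converges weakly to a point of $\mathcal S$, and $f(x_n)\to f_{\rm opt}$. Furthermore,*
$$g(x_n)=o(n^{-r}),\qquad|f(x_n)-f_{\rm opt}|=o(n^{-(r-q)}). \tag{4.6}$$
*For Rule S, $r=1.2715\ldots$ and* (4.6) *holds along $n=2^k-1$. For Rule G, $r=1.1532\ldots$ and* (4.6) *holds along all $n$.*

*If $g\ge\frac\omega2\operatorname{dist}^2(\cdot,\mathcal C)$ for some $\omega>0$, then* (4.5) *holds for every $q\in(r/2,r]$.*

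*Proof.* Write $\asymp$ for equality up to positive factors that are bounded above and below independently of $k$. For both rules,
$$n_{k+1}\asymp\kappa^k,\qquad H_k\asymp\kappa^{rk},\qquad\hat\lambda_k\hat\beta_k\asymp1,\qquad s_k\asymp\kappa^{(r-q)k}.$$
The blocks are admissible and $q\le r$, so (I)–(III) hold.

Since $\gamma_{x^*}$ is nondecreasing, the terms of (4.5) with $\kappa^{k-1}<n\le\kappa^k$ add up to at least a constant multiple of $\kappa^{rk}\gamma_{x^*}(1/\hat\beta_k)$. This gives (IV), and Theorem 3.5 applies.

By Lemma 3.4 (iii), $E_k(X_k)=o(1/s_k)$. Under Rule G, Lemma 4.2 extends this estimate to all iterates of block $k$. By (3.10), at the iterates in question,
$$g(x_n)=o\big(1/(s_k\hat\beta_k)\big)=o(\kappa^{-rk}),\qquad|f(x_n)-f_{\rm opt}|=o(\kappa^{-(r-q)k}).$$
As $n\le n_{k+1}\asymp\kappa^k$, this is (4.6).

Finally, $\langle p^*,x-x^*\rangle\le\|p^*\|\operatorname{dist}(x,\mathcal C)$. Under quadratic growth, (2.2) therefore gives $\gamma_{x^*}(\varepsilon)\le2\varepsilon^2\|p^*\|^2/\omega$, and (4.5) holds when $2q>r$. □

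Condition (4.5) is the Attouch–Czarnecki condition with the weight that corresponds to the rate $n^{-r}$. The same weights are used in [5] for $r=1$ and $r=2$.

**Corollary 4.4.** *Let $f=0$ and $L_f=0$, so that* (**RGPA**) *is gradient descent on $g$. Under Rule G, for an absolute constant $C$ and all $n\ge1$,*
$$g(x_n)\le\frac{C\,L_g\operatorname{dist}^2(x_1,\mathcal C)}{\theta\,n^{r}},\qquad r=1.1532\ldots$$

*Proof.* Here $\Gamma_k=0$, $E_k=\hat\beta_kg$ and $\hat\lambda_k\hat\beta_k=\theta/L_g$. Put $D:=\operatorname{dist}(x_1,\mathcal C)$. Then $g(X_1)\le L_gD^2/2$, and (3.11) gives $g(X_{k+1})\le L_gD^2/(2\theta H_k)$. Now apply Lemma 4.2. □

The last result shows that prescribed extrapolation cannot be of larger order than in Rule S. It also shows that bounded prescribed extrapolation, which includes (**DGS**) and the setting of [2], cannot give the rates above. The example in (i) follows the idea of [9].

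**Proposition 4.5.** *Let $\alpha_n\ge0$ and $\lambda_n,\beta_n>0$ be prescribed, with $\lambda_n(1+\beta_n)\le1$ and $\inf\lambda_n\beta_n>0$. Put $t_n:=1+\sum_{m<n}(1+\alpha_m)$. In each case below there are a problem* (1.1) *with $L_f=L_g=1$ and a starting point with the stated property.*

(i) *If $\{\alpha_n/t_n\}$ is unbounded: $f=0$ and $\{x_n\}$ is unbounded.*

(ii) *If $\{\alpha_n\}$ is bounded and $s>1$: $f=0$ and $g(x_n)$ is not $O(n^{-s})$.*

(iii) *If $\{\alpha_n\}$ is bounded and $s>\frac12$: $g=\frac12\operatorname{dist}^2(\cdot,\mathcal C)$, and either $g(x_n)\not\to0$ or $|f(x_n)-f_{\rm opt}|$ is not $O(n^{-s})$.*

*Proof.* (i). Choose indices $m_i$ with $\alpha_{m_i}\ge4^it_{m_i}$, and put $\delta_i:=2^{-i-1}/t_{m_i}$. On $\ell^2$ let $g(x):=\sum_ih_i(x^{(i)})$, where $h_i(0)=0$ and $h_i'$ is the projection onto $[-\delta_i,\delta_i]$. Start from $x_1^{(i)}=2^{-i}$.

Before iteration $m_i$, coordinate $i$ decreases by at most $\delta_it_{m_i}=2^{-i-1}$, so it stays at least $\delta_i$. Therefore
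$$\|x_{m_i+1}-x_{m_i}\|\ge\alpha_{m_i}\lambda_{m_i}\beta_{m_i}\delta_i\ge2^{i-1}\inf_n\lambda_n\beta_n\to+\infty .$$

(ii). For $P\ge1$ define $h$ on $\mathbb R$ by $h(0)=h'(0)=0$ and $h''(\xi)=\min\{1,|\xi|^P\}$. Consider the iteration $\xi_{n+1}=\xi_n-\eta_nh'(\xi_n)$ with bounded positive $\eta_n$. Choose $\xi_1\in(0,1]$ so that $\eta_n\xi_1^P\le\frac12$ for all $n$.

The sequence $\{\xi_n\}$ is positive and decreasing. Bernoulli's inequality gives $\xi_{n+1}^P\ge\xi_n^P(1-\eta_n\xi_n^P)$, and so $\xi_{n+1}^{-P}\le\xi_n^{-P}+2\eta_n$. Hence, for some $c>0$,
$$h(\xi_n)\ge c\Big(1+\sum_{m<n}\eta_m\Big)^{-1-2/P}. \tag{4.7}$$
Take $g=h$, $\eta_n=(1+\alpha_n)\lambda_n\beta_n$, and $P$ with $1+2/P<s$.

(iii). We may assume $s<1$. On $\mathbb R^2$ let $g(\zeta,\xi)=\frac12\zeta^2$, and put $\eta_n:=(1+\alpha_n)\lambda_n$. First try $f=\frac12(\zeta-1)^2$. If this problem does not have the stated property, then $\zeta_n\to0$ and $\zeta_n=O(n^{-s})$. The recursion reads
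$$\eta_n(1-\zeta_n)=\zeta_{n+1}-\zeta_n+\eta_n\beta_n\zeta_n,$$
so $\eta_n=O(n^{-s})$. In that case take $f=h(\xi)$ instead. By (4.7),
$$f(x_n)-f_{\rm opt}\ge c'n^{-(1-s)(1+2/P)}$$
for some $c'>0$. For large $P$ this is not $O(n^{-s})$, since $1-s<s$. □

Under Rule S, block $k$ contains the letter $\rho^{k-2}$, and $t_n=O(\rho^k)$ on that block. Thus $\limsup\alpha_n/t_n>0$, so the order permitted by (i) is attained.

## 5. Conclusions

The convergence theorem for (**RGPA**) does not need small extrapolation parameters. Under Assumption B they may be unbounded, and the whole sequence still converges weakly to a solution with convergent objective values. Under (4.5), large extrapolation also gives a proved acceleration over (**DGS**), with exponent $1.271\ldots$ at the block endpoints for Rule S and $1.153\ldots$ at every iterate for Rule G. We do not claim that these exponents are optimal, and our analysis requires the penalty parameter to be constant on each block.

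## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization*, arXiv:2309.16530.

[2] N. Artsawang and K. Ungchittrakool, *Rapid gradient penalty schemes and convergence for solving constrained convex optimization problem in Hilbert spaces*, J. Comput. Anal. Appl. **29**(5) (2021).

[3] H. Attouch and M.-O. Czarnecki, *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differ. Equat. **248** (2010), 1315–1344.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[5] R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, *Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics*, arXiv:2505.14389.

[6] R. I. Boţ, E. R. Csetnek and N. Nimana, *Gradient-type penalty method with inertial effects for solving constrained convex optimization problems with smooth data*, Optim. Lett. **12** (2018), 17–33.

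[7] B. Grimmer, K. Shu and A. L. Wang, *Composing optimized stepsize schedules for gradient descent*, arXiv:2410.16249.

[8] L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. **23** (1986), 707–716.

[9] G. Kornowski and O. Shamir, *Open problem: Anytime convergence rate of gradient descent*, Conference on Learning Theory, 2024.

[10] P. Latafat, A. Themelis, S. Villa and P. Patrinos, *On the convergence of proximal gradient methods for convex simple bilevel optimization*, J. Optim. Theory Appl. **204** (2025).

[11] R. Merchav, S. Sabach and M. Teboulle, *Dynamic FISTA for convex composite bi-level optimization*, SIAM J. Optim. **36** (2026), 1476–1508.

[12] J. Peypouquet, *Coupling the gradient method with a general exterior penalization scheme for convex minimization*, J. Optim. Theory Appl. **153** (2012), 123–138.

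[13] B. Wang, S. Ma, J. Yang and D. Zhou, *Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum*, arXiv:2410.08890.

[14] Z. Zhang and R. Jiang, *Accelerated gradient descent by concatenation of stepsize schedules*, arXiv:2410.12395.

[15] Z. Zhang, J. D. Lee, S. S. Du and Y. Chen, *Anytime acceleration of gradient descent*, arXiv:2411.17668.
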